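\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\sym}{sym}
\newcommand{\id}{\mathrm{id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Removing Client Drift in Federated Averaging\\ via Personalized Initialization Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
With a constant step size and several local steps, federated averaging converges to the wrong point on heterogeneous data. The known exact remedies change the clients' update rule or shrink their step size. We ask whether the server can remove this error by itself, when each client is a black box that runs $E$ steps of gradient descent with a fixed step size $\gamma$ from a point chosen by the server. For $L$-smooth and strongly convex objectives, we prove that it cannot: the error floor of \textsc{FedAvg} is optimal up to a constant among all servers, for any number of rounds. We then show that the floor disappears under either of two standard assumptions. If the Hessians are Lipschitz, the server reaches accuracy $\epsilon$ in $\widetilde{\mathcal{O}}(d/\sqrt{\epsilon})$ rounds in dimension $d$, for every $E$, every $\gamma<1/L$ and every condition number. If the objectives are convex Lipschitz losses with weight decay and $\gamma EL\le 1/2$, a number of rounds polylogarithmic in $1/\epsilon$ suffices in any dimension. Both methods recover single gradient steps from the $E$-step map. Lastly, we bound from below the number of rounds that this takes, and we show that exactness is unattainable with stochastic gradients.
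\end{abstract}

\section{Introduction}

In federated learning, a server trains a shared model on data that remain with the clients. To save communication, each client performs several optimization steps before it reports back. When the clients hold different data, these steps pull the local models toward different minimizers. This effect is called client drift.

Formally, $C$ clients hold objectives $f_i:\R^d\to\R$, and the server seeks a minimizer $w_\star$ of
\[
f(w)=\sum_{i=1}^C p_if_i(w),\qquad\text{where } p_i\ge0 \text{ and } \sum_{i=1}^Cp_i=1 .
\]
We write $f_\star=f(w_\star)$. Given a step size $\gamma>0$ and $E\ge2$ local steps, the one-step map and the local map of client $i$ are
\[
S_i=\id-\gamma\nabla f_i\qquad\text{and}\qquad T_i=S_i^E=S_i\circ\dots\circ S_i .
\]
With full local gradients, \textsc{FedAvg} \cite{mcmahan} iterates $w_{t+1}=\sum_ip_iT_i(w_t)$. Its fixed points generally differ from $w_\star$ \cite{li,pathak,charles}, so its error stalls at a positive level.

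\paragraph{Contributions}
Existing lower bounds on this error fix the server's update rule. Existing exact methods alter what the clients compute. Between the two lies a line of work that only changes the point from which each client starts \cite{dandi,sun,shen}, without a guarantee that the error vanishes at a fixed step size. To our knowledge, the following questions have remained open.
\begin{enumerate}[leftmargin=*]
\item \textit{Is the error of \textsc{FedAvg} caused by its server, or do local steps destroy information that every server needs?}
\item \textit{Can personalized initializations alone give convergence to the true minimizer?}
\end{enumerate}
We formalize these questions in Section~\ref{sec:framework} and answer both.

Under smoothness and strong convexity alone, the information is destroyed (see \ref{sec:baseline}). For $\gamma EL\le1/2$ and gradient dissimilarity $\zeta$, every server has worst-case error $\Omega(L\gamma^2E^2\zeta^2)$, however many rounds it uses. This matches the known floor of \textsc{FedAvg}.

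With Lipschitz Hessians, the information survives (see \ref{sec:ours}). We give a server that reaches any accuracy $\epsilon$ in $\mathcal{O}(d\epsilon^{-1/2}\log^2(1/\epsilon))$ rounds, for every $E$ and every $\gamma<1/L$. The same argument proves that the local map determines the gradient of a nonconvex objective, provided that it is coercive and has nondegenerate critical points.

For convex Lipschitz losses and $\gamma EL\le1/2$, we give a second server that needs no Hessians and whose round complexity does not depend on $d$. With weight decay $\mu>0$, it uses $\sqrt{L/\mu}/(\gamma E\mu)$ rounds up to logarithmic factors, and it also converges when $\mu=0$.

Finally, we show that the factor $1/(\gamma E\mu)$ is unavoidable, and that gradient noise brings back a positive floor even when the Hessians are Lipschitz (see \ref{sec:limits}).

\section{Related works}

Li et al.\ \cite{li} proved that \textsc{FedAvg} needs a decaying step size even with full gradients. Pathak and Wainwright \cite{pathak} described its incorrect fixed points. Charles and Kone\v{c}n\'y \cite{charles} showed that, on quadratics, it minimizes a surrogate objective that trades accuracy for conditioning, and Charles and Rush \cite{rush} showed that such a surrogate need not exist in general. Upper bounds with a floor of order $L\gamma^2E^2\zeta^2$ appear in \cite{khaled,koloskova}. The lower bounds of \cite{glasgow,patel} for local SGD concern a server that averages, possibly with an outer step size. Ours hold for every server.

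\paragraph{Drift correction}
\textsc{Scaffold} \cite{scaffold} and \textsc{ProxSkip} \cite{proxskip} add control variates to every local step, while \textsc{FedSplit} \cite{pathak} replaces the local steps by a proximal solver. Mangold et al.\ \cite{mangold} cancel the leading term of the bias by extrapolating between two client step sizes. The closest works to ours are \textsc{FedGA} \cite{dandi} and \textsc{FedInit} \cite{sun,shen}, which displace each client's starting point. The former requires the clients' gradients. The latter uses their previous replies and improves the convergence bound of \textsc{FedAvg}, but its step size still shrinks with the target accuracy.

\paragraph{Iterative roots}
Recovering $S$ from $S^E$ is the classical problem of iterative roots \cite{kuczma}. On the line, continuous roots can be built freely on a fundamental domain, whereas Koenigs' linearization singles out the smooth one. Our deterministic lower bounds adapt the first fact to prescribed curvature bounds. Limits of conjugates, which our second server uses, are standard in linearization and scattering theory \cite{sternberg,nelson}. In several dimensions, the classical limit at a fixed point needs either a narrow spectrum or a degree of smoothness that grows with its width. Our first server avoids both conditions by using the symmetry of Hessians.

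\section{Our initialization-based algorithmic framework}
\label{sec:framework}

We first specify what a server may do, and then describe two ways to extract a gradient from a client. Norms are Euclidean for vectors and spectral for matrices. We write $DT$ for the Jacobian of a map $T$, and $\sym X=(X+X^\top)/2$.

\subsection{A black-box model of the clients}

\begin{definition}[Server]
In each round, a server sends a point $w^i\in\R^d$ to every client $i$ and receives $T_i(w^i)$. After $R$ rounds it outputs a point $\widehat w$. Its choices may be randomized. They may depend on all previous replies, on $\gamma$, $E$ and the weights $p_i$, and on the constants in the assumptions under consideration.
\end{definition}

The clients are stateless and run the unmodified \textsc{FedAvg} routine. The definition covers outer step sizes, server momentum, adaptive server optimizers and the relaxed initialization of \cite{sun}.

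\subsection{Idea of the algorithms}

Fix a client and drop its index from $S$ and $T$. Since $\nabla f_i(w)=(w-S(w))/\gamma$, it is enough to find $S(w)$. The maps $S$ and $T$ commute. Hence, if two points are one gradient step apart, so are their images under $T$, and knowledge of $S$ can be carried along a trajectory.

The natural place to learn $S$ is the client's minimizer, where $DS=(DT)^{1/E}$. After $k$ gradient steps, linearizing there has an error of order $(1-\gamma\mu)^{2k}$. Carrying the estimate back may multiply this error by $(1-\gamma L)^{-k}$, so the approach requires roughly $L<2\mu$. We instead carry back the \emph{Jacobian} of $S$. It changes almost by conjugation, and conjugation preserves eigenvalues. The error can therefore be controlled as long as we keep it symmetric. Integrating these Jacobians along a segment then yields $S(w)$.

For Lipschitz losses, we can use the other end of the trajectory. We rewind the client's dynamics from $w$, guess one gradient step far upstream, and let the client replay the trajectory from that guess. The replay runs forward in time, so it never amplifies the error.

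\subsection{Formulation}

Let $\rho=(1-\gamma\mu)^E$, where $\mu\ge0$ is the strong convexity parameter. Algorithm~\ref{alg:cont} implements the first idea. It takes integers $m,n\ge1$, a tolerance $\eta$, and a bound $r$ on the distance from $w$ to the client's minimizer. The point $z_j$ is its estimate of $S(v_j)$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Gradient recovery at $w$ by continuation. Each evaluation of $T$ is one round.}
\label{alg:cont}
$v_0\gets T^n(w)$, \ $z_0\gets v_0$, \ $v_j\gets v_0+\frac jm(w-v_0)$ for $j=1,\dots,m$\;
\For{$j=0$ \KwTo $m-1$}{
  $x_k\gets T^k(v_j)$ and $y_k\gets T^k(z_j)$ for $k=0,\dots,n$\;
  $N_k,M_k\gets$ forward-difference estimates of $DT(x_k),DT(y_k)$ with error at most $\eta$\;
  $Y_n\gets(\sym N_n)^{1/E}$\;
  \For{$k=n-1$ \KwTo $0$}{
    $Y_k\gets$ the symmetric solution of $\sym(N_kY_kN_k^{-1})=\sym(N_kM_k^{-1}Y_{k+1})$\;
  }
  $z_{j+1}\gets$ projection of $z_j+Y_0(v_{j+1}-v_j)$ on the ball of radius $\gamma Lr$ around $v_{j+1}$\;
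}
\Return $(w-z_m)/\gamma$\;
\end{algorithm}

The following lemma makes the inner loop well defined and stable.

\begin{lemma}
\label{lem:sym}
If $N$ is invertible and $X$ is symmetric, then $\norm{X}\le\norm{\sym(NXN^{-1})}$. In particular, $X\mapsto\sym(NXN^{-1})$ is a linear bijection of the symmetric matrices.
\end{lemma}

Algorithm~\ref{alg:rewind} implements the second idea. During the replay, it blends each reply with a guess $u_j$ of $S(y_j)$, where
\[
(u_j,\beta_j)=
\begin{cases}
\big((1-\gamma\mu)y_j,\ 1\big)&\text{if }\mu>0,\\[2pt]
\big(y_j+\frac1E(y_{j-1}-y_j),\ \frac{n-j}{n-j+1}\big)&\text{if }\mu=0.
\end{cases}
\]

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Gradient recovery at $w$ by rewinding and replaying.}
\label{alg:rewind}
$y_0\gets w$\;
\For{$j=1$ \KwTo $n$}{
  $y_j\gets y_{j-1}/\rho$\;
  repeat $m$ times: $y_j\gets y_j+y_{j-1}-T(y_j)$\;
}
$z_n\gets u_n$\;
\For{$j=n-1$ \KwTo $1$}{
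  $z_j\gets\beta_jT(z_{j+1})+(1-\beta_j)u_j$\;
}
\Return $(w-T(z_1))/\gamma$\;
\end{algorithm}

The server runs one of these routines with all clients in parallel, averages the results with weights $p_i$, and passes the average to Nesterov's accelerated method \cite{nesterov}. The parameters are specified in Appendix~\ref{app:upper}.

\section{Theoretical analysis}

The first assumption is our basic setting. Each of the others is used only where it is cited.

\begin{assumption}[Smoothness and convexity]
\label{ass:base}
Each $f_i$ is $L$-smooth and $\mu$-strongly convex, where $\mu\ge0$ and $\gamma L<1$. Moreover, $f$ has a minimizer with $\norm{w_\star}\le B$.
\end{assumption}

\begin{assumption}[Bounded dissimilarity]
\label{ass:zeta}
For all $w$, we have $\sum_ip_i\norm{\nabla f_i(w)-\nabla f(w)}^2\le\zeta^2$.
\end{assumption}

\begin{assumption}[Lipschitz Hessians]
\label{ass:hess}
We have $\mu>0$. Each $f_i$ has a $Q$-Lipschitz Hessian, where $Q>0$, and its minimizer has norm at most $B$.
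\end{assumption}

\begin{assumption}[Lipschitz losses with weight decay]
\label{ass:lip}
For all $i$ and $w$, we have $\norm{\nabla f_i(w)-\mu w}\le G$.
\end{assumption}

Ridge regression satisfies Assumption~\ref{ass:hess}. Logistic regression with bounded features and an $L_2$ penalty satisfies both Assumptions~\ref{ass:hess} and~\ref{ass:lip}.

\subsection{Analysis of \textsc{FedAvg} and of its optimality}
\label{sec:baseline}

Our baseline is a known guarantee \cite{khaled,koloskova}. We state it for an output that the server can compute, and we include a short proof.

\begin{theorem}[Error floor of \textsc{FedAvg}]
\label{thm:fedavg}
Let Assumptions~\ref{ass:base} and~\ref{ass:zeta} hold with $\gamma EL\le1/2$. Run \textsc{FedAvg} from $w_0=0$ and set $\widehat w=\frac1R\sum_{t=1}^Rw_t$. Then
\[
f(\widehat w)-f_\star\le\frac{B^2}{\gamma ER}+L\gamma^2E^2\zeta^2 .
\]
\end{theorem}

No server can improve the second term by more than a constant factor.

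\begin{theorem}[Error floor of every server]
\label{thm:floor}
Let $\gamma EL\le1/2$, $\mu\le L/2$ and $0<\zeta\le LB$. For every server and every number of rounds, there are two clients in dimension one that satisfy Assumptions~\ref{ass:base} and~\ref{ass:zeta} and for which
\[
\mathbb{E}f(\widehat w)-f_\star\ge\frac{L\gamma^2E^2\zeta^2}{21000}.
\]
\end{theorem}

\subsection{Convergence analysis of our algorithms}
\label{sec:ours}

Our main result removes the floor without restricting the number of local steps.

\begin{theorem}[Exact convergence for Lipschitz Hessians]
\label{thm:hess}
Let Assumptions~\ref{ass:base} and~\ref{ass:hess} hold. For every $0<\epsilon\le LB^2$, the server based on Algorithm~\ref{alg:cont} attains $f(\widehat w)-f_\star\le\epsilon$ within
\[
K\,\frac{d}{\sqrt\epsilon}\,\ln^2\Big(2+\frac1\epsilon\Big)
\]
rounds, where $K$ depends only on $\gamma,E,\mu,L,Q$ and $B$.
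\end{theorem}

The estimate behind this theorem is local, so it also has a consequence without convexity.

\begin{corollary}[The local map determines the gradient]
\label{cor:rigid}
Let $g,h:\R^d\to\R$ be $L$-smooth with Lipschitz Hessians, and let $\gamma L<1$. Suppose that $g$ is coercive and that its Hessian is invertible at every critical point. If $(\id-\gamma\nabla g)^E=(\id-\gamma\nabla h)^E$, then $\nabla g=\nabla h$.
\end{corollary}

For Lipschitz losses, the number of rounds is independent of the dimension.

\begin{theorem}[Exact convergence for Lipschitz losses]
\label{thm:lip}
Let Assumptions~\ref{ass:base} and~\ref{ass:lip} hold with $\gamma EL\le1/2$, and let $0<\epsilon\le LB^2$. The server based on Algorithm~\ref{alg:rewind} attains $f(\widehat w)-f_\star\le\epsilon$ within
\begin{align*}
&\mathcal{O}\bigg(\sqrt{\frac L\mu}\,\frac1{\gamma E\mu}\,\ln^3\Big(2+\frac{LB^2}\epsilon+\frac{G^2}{\mu\epsilon}+\frac1{\gamma\mu}\Big)\bigg)&&\text{rounds if }\mu>0,\\
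&\mathcal{O}\bigg(\sqrt{\frac{LB^2}\epsilon}\Big(1+\frac{G^2B^2}{\epsilon^2}\Big)\ln^2\Big(E+\frac{LB^2+GB}\epsilon\Big)\bigg)&&\text{rounds if }\mu=0.
\end{align*}
The hidden constants are absolute.
\end{theorem}

\subsection{Limits of exact convergence}
\label{sec:limits}

The cost of rewinding reflects a property of the problem.

\begin{theorem}[Rounds needed for Lipschitz losses]
\label{thm:rounds}
Fix $0<\mu\le L/2$, $\gamma EL\le1/2$ and $G,B>0$, and let $\epsilon$ be sufficiently small. Suppose that a server attains $f(\widehat w)-f_\star\le\epsilon$ with probability at least $2/3$ for every pair of one-dimensional clients satisfying Assumptions~\ref{ass:base} and~\ref{ass:lip}. Then
\[
R\ge\frac1{25\gamma E\mu}\ln\frac{G^2}{\mu\epsilon}.
\]
\end{theorem}

Furthermore, Theorem~\ref{thm:hess} does not extend to general stochastic gradients.

\begin{theorem}[Error floor under gradient noise]
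\label{thm:noise}
Let $0<\mu\le L/3$, $\gamma L<1$, $Q>0$ and $0<\gamma\sigma\le B$. Suppose that the local steps use unbiased stochastic gradients of variance at most $\sigma^2$. For every server and every number of rounds, there are a one-dimensional client satisfying Assumptions~\ref{ass:base} and~\ref{ass:hess} and a gradient oracle of this kind for which
\[
\mathbb{E}f(\widehat w)-f_\star\ge\frac1{1800\mu}\min\Big\{\frac{Q\gamma^2\sigma^2}{54},\frac{\mu\gamma\sigma}6\Big\}^2 .
\]
\end{theorem}

\section{Discussion}

\paragraph{The role of the two assumptions}
The objectives in Theorem~\ref{thm:floor} have a curvature that oscillates with period $E$ along every trajectory. A reply reveals only the effect of a full period, so the phase stays hidden. To remain hidden, the oscillation must continue along the entire trajectory. Lipschitz Hessians rule this out near the client's minimizer, and Lipschitz losses rule it out at infinity. Theorem~\ref{thm:rounds} measures the cost of finding the place where the hidden pattern ends. It shows that, for $\mu>0$, Theorem~\ref{thm:lip} is optimal up to $\sqrt{L/\mu}$ and logarithmic factors.

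\paragraph{Local steps do not conceal gradients}
Data reconstruction attacks are harder to mount on multi-step updates than on single gradients \cite{dimitrov}. Under the hypotheses of Theorem~\ref{thm:hess} or~\ref{thm:lip}, a server that chooses the starting points and sees individual replies can recover a client's gradient at any chosen point to any accuracy. Against such a server, deterministic local steps only raise the number of rounds that an attack requires.

\section{Limitations}

Our positive results assume full participation, exact arithmetic and full-batch local gradients. They also need individual replies, which secure aggregation withholds. The constant $K$ of Theorem~\ref{thm:hess} is large: our bound on it contains the factor $e^{2Ar}$ of Lemma~\ref{lem:cont}, which grows at least exponentially with $QB/\mu$. When the clients can be reprogrammed, control variates give better round bounds than ours. Thus our results describe what a server can learn from local updates, and we make no empirical claims.

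\section{Conclusions and future research}

Under smoothness and strong convexity alone, the error floor of \textsc{FedAvg} applies to every server. With Lipschitz Hessians or Lipschitz losses, a suitable choice of starting points removes it entirely. It remains open whether H\"older Hessians suffice in dimension two and higher, whether Theorem~\ref{thm:hess} can be made polylogarithmic in $1/\epsilon$, and what the exact floor is under gradient noise.

\appendix

\section{Proof of Theorems \ref{thm:fedavg}, \ref{thm:hess} and \ref{thm:lip}}
\label{app:upper}

\subsection{Preliminary results}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
Take a real vector $v\ne0$ with $Xv=\lambda v$ and $|\lambda|=\norm X$, and put $u=Nv$. Then $NXN^{-1}u=\lambda u$, so $u^\top\sym(NXN^{-1})u=\lambda\norm u^2$. This proves the inequality. The linear map is therefore injective, and hence bijective.
\end{proof}

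We next collect standard properties of gradient descent.

\begin{lemma}
\label{lem:basic}
Under Assumption~\ref{ass:base}, $S$ is $(1-\gamma\mu)$-Lipschitz, $T$ is $\rho$-Lipschitz, and $\id-T$ is $\gamma EL$-Lipschitz. Moreover, $g=\nabla f_i(x)$ and $g^+=\nabla f_i(S(x))$ satisfy
\begin{equation}
\label{eq:energy}
\norm{g^+-g}^2\le\gamma L\big(\norm g^2-\norm{g^+}^2\big).
\end{equation}
\end{lemma}

\begin{proof}
The map $S$ is the gradient of the convex and $(1-\gamma\mu)$-smooth function $\frac12\norm\cdot^2-\gamma f_i$. This gives the first two claims. The third follows from $\id-T=\gamma\sum_{k<E}\nabla f_i\circ S^k$. Cocoercivity gives $\norm{g-g^+}^2\le\gamma L\langle g,g-g^+\rangle$. Hence
\[
\norm g^2-\norm{g^+}^2=2\langle g,g-g^+\rangle-\norm{g-g^+}^2\ge\Big(\frac2{\gamma L}-1\Big)\norm{g-g^+}^2,
\]
and \eqref{eq:energy} follows from $\gamma L<1$.
\end{proof}

The outer loop is Nesterov's method with inexact gradients, for which bounds of the following kind are known \cite{schmidt}. Let $F$ be $\bar L$-smooth and $\bar\mu$-strongly convex with $\bar\mu>0$, and let its minimizer $u$ satisfy $\norm u\le B$. Put $\theta=\sqrt{\bar\mu/\bar L}$, start from $x_0=z_0=0$, and iterate
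\[
y_t=\frac{x_t+\theta z_t}{1+\theta},\qquad x_{t+1}=y_t-\frac{g_t}{\bar L},\qquad z_{t+1}=(1-\theta)z_t+\theta y_t-\frac\theta{\bar\mu}g_t .
\]

\begin{lemma}[Outer loop]
\label{lem:outer}
Let $0<\epsilon\le\bar LB^2$ and $\delta=\sqrt{\bar\mu\epsilon}/4$. If $\norm{g_s-\nabla F(y_s)}\le\delta$ for all $s<t$, then $\norm{y_t}\le4B/\theta$. If also $t\ge\theta^{-1}\ln(4\bar LB^2/\epsilon)$, then $F(x_t)-F(u)\le\epsilon$.
\end{lemma}

\begin{proof}
Let $V_t=F(x_t)-F(u)+\frac{\bar\mu}2\norm{z_t-u}^2$, so that $V_0\le\bar LB^2$. Suppose first that $g_t=\nabla F(y_t)$. Put $v=(1-\theta)(z_t-u)+\theta(y_t-u)$. The descent inequality and $\theta^2/\bar\mu=1/\bar L$ give
\[
V_{t+1}\le F(y_t)-F(u)-\langle g_t,\theta v\rangle+\tfrac{\bar\mu}2\norm v^2 .
\]
Since $\theta v=(1-\theta)(y_t-x_t)+\theta(y_t-u)$, strong convexity bounds the first three terms by $(1-\theta)(F(x_t)-F(u))-\frac{\theta\bar\mu}2\norm{y_t-u}^2$. Convexity of $\norm\cdot^2$ then yields $V_{t+1}\le(1-\theta)V_t$.

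An error of size $\delta$ in $g_t$ moves $x_{t+1}$ by at most $\delta/\bar L$ and $z_{t+1}$ by at most $\theta\delta/\bar\mu$. The function $\sqrt{F-F(u)}$ is $\sqrt{\bar L/2}$-Lipschitz, because $\norm{\nabla F}^2\le2\bar L(F-F(u))$. Thus, in general, $\sqrt{V_{t+1}}\le\sqrt{(1-\theta)V_t}+\delta/\sqrt{\bar L}$, and
\[
\sqrt{V_t}\le e^{-\theta t/2}\sqrt{\bar L}B+\frac{2\delta}{\sqrt{\bar\mu}}=e^{-\theta t/2}\sqrt{\bar L}B+\frac{\sqrt\epsilon}2 .
\]
This proves the second claim. Both $x_t$ and $z_t$ lie within $\sqrt{2V_t/\bar\mu}\le3B/\theta$ of $u$, which proves the first.
\end{proof}

\subsection{Main result for the baseline}

\begin{proof}[Proof of Theorem~\ref{thm:fedavg}]
Put $h=\gamma E$, $\Delta_t=f(w_t)-f_\star$ and $x_{ik}=S_i^k(w_t)$. Smoothness and convexity at $x_{ik}$ give
\[
f_i(w_{t+1})-f_i(w_\star)\le\langle\nabla f_i(x_{ik}),w_{t+1}-w_\star\rangle+L\norm{w_{t+1}-w_t}^2+L\norm{w_t-x_{ik}}^2 .
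\]
Average over $i$ with weights $p_i$ and uniformly over $0\le k<E$. The gradients average to $(w_t-w_{t+1})/h$. By \eqref{eq:energy}, gradient norms do not increase along a trajectory, so $\norm{w_t-x_{ik}}\le k\gamma\norm{\nabla f_i(w_t)}$. Smoothness, convexity and Assumption~\ref{ass:zeta} at $w_\star$ give $\sum_ip_i\norm{\nabla f_i(w_t)}^2\le2\zeta^2+4L\Delta_t$. Using $hL\le1/2$ and $\frac1E\sum_{k<E}k^2\le E^2/3$, we obtain
\[
\Delta_{t+1}\le\frac{\norm{w_t-w_\star}^2-\norm{w_{t+1}-w_\star}^2}{2h}+\frac23Lh^2\zeta^2+\frac13\Delta_t .
\]
We sum over $t<R$, use $\Delta_0\le B^2/(4h)$, and apply Jensen's inequality.
\end{proof}

\subsection{Main results for Lipschitz Hessians}

Let Assumptions~\ref{ass:base} and~\ref{ass:hess} hold. Denote the client's minimizer by $x_\circ$, and put $J=DS=I-\gamma\nabla^2f_i$. This matrix is symmetric, has its spectrum in $[1-\gamma L,1]$, and is $\gamma Q$-Lipschitz. Define
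\[
c=\gamma EQ,\qquad\Lambda=\frac2{(1-\gamma L)^E},\qquad P=\exp\Big(1+\frac{\Lambda c\gamma Lr}{1-\rho}\Big),\qquad A=\frac{P\Lambda c}{1-\rho}.
\]
The Jacobian $DT(x)=J(S^{E-1}(x))\cdots J(x)$ is $c$-Lipschitz, and its singular values are at least $2/\Lambda$. Forward differences with spacing $s$ estimate it within $cs\sqrt d/2$, so any tolerance costs $d+1$ rounds. Given an integer $m\ge\Lambda$, we let $n$ be the least positive integer with
\begin{equation}
\label{eq:params}
\rho^n\max\{1,4cr\}\le\frac1m,\qquad\text{and we set}\qquad\eta=\frac1{2mn}.
\end{equation}

\begin{lemma}[Transport of the Jacobian]
\label{lem:jac}
Suppose that $\norm{x-x_\circ}\le r$ and $\norm{y-x}\le\gamma Lr$. Compute $Y_n,\dots,Y_0$ as in Algorithm~\ref{alg:cont} from $x_k=T^k(x)$ and $y_k=T^k(y)$. Then these matrices are well defined, and
\[
\norm{Y_0-J(x)}\le\frac{2P\Lambda}m+A\norm{y-S(x)} .
\]
\end{lemma}

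\begin{proof}
Write $J_k=J(x_k)$ and $\xi=\norm{y-S(x)}$. Since $\eta\le1/\Lambda$, the matrices $N_k$ and $M_k$ have inverses of norm at most $\Lambda$.

We begin at $k=n$. All the points $S^l(x_n)$ lie within $\rho^nr$ of $x_\circ$, so $\norm{DT(x_n)-J_n^E}\le2cr\rho^n$. By \eqref{eq:params}, we get $\norm{\sym N_n-J_n^E}\le1/m\le1/\Lambda$. Consequently, both $\sym N_n$ and $J_n^E$ are at least $I/\Lambda$. For symmetric $X,X'\succeq aI$ with $a>0$, we have $\|X^{1/E}-X'^{1/E}\|\le\frac1Ea^{1/E-1}\norm{X-X'}$ by \cite[Theorem X.3.8]{bhatia}. Therefore
\begin{equation}
\label{eq:terminal}
\norm{Y_n-J_n}\le\Lambda/m .
\end{equation}

Now let $k<n$. Differentiating $S\circ T=T\circ S$ at $x_k$ gives $J_{k+1}DT(x_k)=DT(S(x_k))J_k$. Moreover, $\norm{y_k-S(x_k)}=\norm{T^k(y)-T^k(S(x))}\le\rho^k\xi$. Hence the residual $Z_k=M_kJ_k-J_{k+1}N_k$ satisfies
\[
\norm{Z_k}\le2\eta+c\rho^k\xi .
\]
Multiplying the definition of $Z_k$ by $N_kM_k^{-1}$ on the left and by $N_k^{-1}$ on the right gives
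\[
N_kJ_kN_k^{-1}=N_kM_k^{-1}\big(J_{k+1}+Z_kN_k^{-1}\big).
\]
We take symmetric parts and subtract the result from the equation that defines $Y_k$. Since $Y_k-J_k$ is symmetric, Lemma~\ref{lem:sym} yields
\begin{equation}
\label{eq:back}
\norm{Y_k-J_k}\le\norm{N_kM_k^{-1}}\big(\norm{Y_{k+1}-J_{k+1}}+\Lambda\norm{Z_k}\big).
\end{equation}
The two trajectories approach each other, and so
\[
\norm{N_kM_k^{-1}}\le1+\Lambda\norm{N_k-M_k}\le1+\Lambda\big(2\eta+c\rho^k\gamma Lr\big).
\]
The product of these upper bounds over $k<n$ is at most $P$, because $2n\eta\Lambda\le1$. Unrolling \eqref{eq:back} from \eqref{eq:terminal}, we conclude that
\[
\norm{Y_0-J_0}\le P\Big(\frac\Lambda m+2n\eta\Lambda+\frac{\Lambda c\,\xi}{1-\rho}\Big)=\frac{2P\Lambda}m+A\xi .\qedhere
\]
\end{proof}

In view of this lemma, the outer loop of Algorithm~\ref{alg:cont} is a stable Euler scheme.

\begin{lemma}[Gradient recovery by continuation]
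\label{lem:cont}
If $\norm{w-x_\circ}\le r$, then Algorithm~\ref{alg:cont} uses at most $n+2m(d+1)(n+1)$ rounds and returns a vector $\widehat g$ with
\[
\norm{\widehat g-\nabla f_i(w)}\le\frac{r\,e^{2Ar}(1+4P\Lambda+2\gamma Qr)}{\gamma m}.
\]
\end{lemma}

\begin{proof}
Every $v_j$ lies within $r$ of $x_\circ$. Hence $S(v_j)$ lies in the ball of radius $\gamma Lr$ around $v_j$, and the projection cannot increase the error $\xi_j=\norm{z_j-S(v_j)}$. The projection also ensures that Lemma~\ref{lem:jac} applies to every pair $(v_j,z_j)$. Initially, $\xi_0\le\gamma L\rho^nr\le r/m$. Each increment has length at most $h=2r/m$, so Taylor's formula and Lemma~\ref{lem:jac} give
\[
\xi_{j+1}\le(1+Ah)\xi_j+\frac{2P\Lambda h}m+\frac{\gamma Qh^2}2 .
\]
Thus $\xi_m\le e^{2Ar}(r+4P\Lambda r+2\gamma Qr^2)/m$, and the error of $\widehat g$ is $\xi_m/\gamma$. Computing $v_0$ takes $n$ rounds. Each of the $m$ iterations estimates $2(n+1)$ Jacobians, and those queries also produce the two trajectories.
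\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hess}]
We run the method of Lemma~\ref{lem:outer} on $F=f$, with $r=5B\sqrt{L/\mu}$. Let $m\ge\Lambda$ be the least integer for which the bound of Lemma~\ref{lem:cont} is at most $\sqrt{\mu\epsilon}/4$. By induction, every query point has norm at most $4B\sqrt{L/\mu}$. It is therefore within $r$ of every client's minimizer, and the averaged gradient has the required accuracy. Up to constants that depend on the stated parameters, $m$ is at most $\epsilon^{-1/2}$, while both $n$ and the number of outer iterations are at most $\ln(2+1/\epsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rigid}]
Let $S_g$ and $S_h$ be the one-step maps, and let $T$ be their common $E$-th iterate. It is injective because $\gamma L<1$. Take a local minimizer $x_\circ$ of $g$, which is a fixed point of $T$. A gradient step strictly decreases $h$ at every noncritical point, so $\nabla h(x_\circ)=0$. The positive definite matrices $DS_g(x_\circ)$ and $DS_h(x_\circ)$ have the same $E$-th power and therefore coincide. Hence $g$ and $h$ are both strongly convex on a small ball around $x_\circ$, and both one-step maps send this ball into itself.

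Take $x$ in the ball and $y=S_h(x)$. With exact Jacobians $N_k$ and $M_k$, the proof of Lemma~\ref{lem:jac} only involves points of the ball, so it applies to both functions. Since $Y_0$ is computed from $T$ alone, it is the same in both cases. Letting $m\to\infty$, we get
\[
\norm{DS_g(x)-DS_h(x)}\le A\norm{S_g(x)-S_h(x)} .
\]
As $S_g(x_\circ)=S_h(x_\circ)$, Gr\"onwall's inequality along rays gives $S_g=S_h$ on the ball.

If the $S_g$-trajectory of a point $x$ converges to $x_\circ$, then for large $k$
\[
T^k(S_g(x))=S_g(T^k(x))=S_h(T^k(x))=T^k(S_h(x)),
\]
and so $S_g(x)=S_h(x)$. By coercivity and the descent inequality, every $S_g$-trajectory is bounded and its steps tend to zero. Its limit set is thus a connected set of critical points. These are isolated, so the trajectory converges. For a twice continuously differentiable $L$-smooth function and $\gamma<1/L$, the points attracted to a given critical point with a negative Hessian eigenvalue form a null set \cite{lee}. There are countably many critical points, so almost every trajectory converges to a local minimizer. Hence $S_g=S_h$ almost everywhere, and everywhere by continuity.
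\end{proof}

\subsection{Main results for Lipschitz losses}

\begin{lemma}[Gradient recovery by rewinding]
\label{lem:rewind}
Let Assumptions~\ref{ass:base} and~\ref{ass:lip} hold with $\gamma EL\le1/2$, and let $2^m\ge n$. Algorithm~\ref{alg:rewind} uses $n(m+1)$ rounds and returns a vector $\widehat g$ with
\[
\norm{\widehat g-\nabla f_i(w)}\le2^{1-m}nEG+
\begin{cases}
\rho^nG&\text{if }\mu>0,\\
G/\sqrt n&\text{if }\mu=0.
\end{cases}
\]
\end{lemma}

\begin{proof}
Assumption~\ref{ass:lip} gives $\norm{S(y)-(1-\gamma\mu)y}\le\gamma G$, and hence $\norm{T(y)-\rho y}\le\gamma EG$, for all $y$. So the residual $T(y_j)-y_{j-1}$ initially has norm at most $\gamma EG$. For one update $y^+=y+y_{j-1}-T(y)$, Lemma~\ref{lem:basic} gives
\[
\norm{T(y^+)-y_{j-1}}=\norm{(\id-T)(y)-(\id-T)(y^+)}\le\tfrac12\norm{T(y)-y_{j-1}} .
\]
At the end, $\norm{T(y_j)-y_{j-1}}\le\tau$, where $\tau=2^{-m}\gamma EG$. Put $z_0=T(z_1)$ and $\xi_j=\norm{z_j-S(y_j)}$, so that the error of $\widehat g$ is $\xi_0/\gamma$. Since $S$ and $T$ commute,
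\begin{equation}
\label{eq:replay}
\norm{T(z_j)-S(y_{j-1})}\le\norm{T(z_j)-T(S(y_j))}+\norm{S(T(y_j))-S(y_{j-1})}\le\rho\xi_j+\tau .
\end{equation}
If $\mu>0$, then $\xi_n\le\gamma G$, and \eqref{eq:replay} gives $\xi_0\le\rho^n\gamma G+n\tau$, as required.

Now let $\mu=0$. Put $g_{jk}=\nabla f_i(S^k(y_j))$ and $\Delta_j=\norm{g_{j0}}^2-\norm{g_{jE}}^2$. By \eqref{eq:energy} and the Cauchy--Schwarz inequality, $\norm{g_{jk}-g_{j0}}^2\le\gamma EL\Delta_j\le\Delta_j/2$ for $k\le E$. Since $T(y_j)-y_j=-\gamma\sum_{k<E}g_{jk}$, it follows that
\[
\norm{u_j-S(y_j)}\le\gamma\sqrt{\Delta_j/2}+\tau/2 .
\]
The $\Delta_j$ telescope up to the rewinding errors. Indeed, $\norm{g_{jE}-g_{j-1,0}}\le L\tau$ and all gradients have norm at most $G$, so
\[
\sum_{j=1}^n\Delta_j\le G^2+2nGL\tau\le2G^2 .
\]
The choice of $\beta_j$ and \eqref{eq:replay} give, for $1\le j<n$,
\[
(n-j+1)\xi_j\le(n-j)(\xi_{j+1}+\tau)+\norm{u_j-S(y_j)},
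\]
while $\xi_n=\norm{u_n-S(y_n)}$. Summing and applying the Cauchy--Schwarz inequality, we obtain $\xi_1\le\gamma G/\sqrt n+n\tau/2$. Finally, $\xi_0\le\xi_1+\tau\le\gamma G/\sqrt n+2n\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
To obtain gradient error $\delta$ from Lemma~\ref{lem:rewind}, put $\Gamma=2+2G/\delta$. We take $n=\lceil\ln\Gamma/(\gamma E\mu)\rceil$ if $\mu>0$ and $n=\lceil\Gamma^2\rceil$ if $\mu=0$. In both cases we take $m=\lceil\log_2(2nE\Gamma)\rceil$.

If $\mu>0$, we apply Lemma~\ref{lem:outer} to $F=f$ with $\delta=\sqrt{\mu\epsilon}/4$. There are $\lceil\sqrt{L/\mu}\ln(4LB^2/\epsilon)\rceil$ iterations of $n(m+1)$ rounds each. Since $\gamma E\mu\le1/2$, this gives the first bound.

If $\mu=0$, we apply Lemma~\ref{lem:outer} with accuracy $\epsilon/2$ to $F=f+\frac\epsilon{2B^2}\norm\cdot^2$. The server computes the gradient of the added term itself. The minimizer of $F$ has norm at most $B$, and every $\epsilon/2$-minimizer of $F$ is an $\epsilon$-minimizer of $f$. Here $\bar\mu=\epsilon/B^2$, $\bar L=2L$ and $\delta=\epsilon/(4\sqrt2B)$, which gives the second bound.
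\end{proof}

\section{Proof of Theorems \ref{thm:floor}, \ref{thm:rounds} and \ref{thm:noise}}

\subsection{Preliminary results}

The deterministic lower bounds rest on two objectives that have the same local map and different gradients.

\begin{lemma}
\label{lem:twins}
Let $\lambda>0$ and $\gamma E\lambda\le1/4$. There are even, $\lambda$-strongly convex and $2\lambda$-smooth functions $\phi_1,\phi_2:\R\to\R$, and a number $q\in[(1-2\gamma\lambda)^E,1)$, such that both local maps equal $x\mapsto qx$ and
\[
\phi_1'(1)-\phi_2'(1)\ge\gamma E\lambda^2/9 .
\]
\end{lemma}

\begin{proof}
Take an $E$-periodic sequence $(s_k)_{k\in\mathbb Z}$ with values in $\{1-2\gamma\lambda,1-\gamma\lambda\}$. Define $\pi_0=1$ and $\pi_{k+1}=s_k\pi_k$ for $k\in\mathbb Z$, and put
\[
q=\prod_{k=0}^{E-1}s_k,\qquad\Sigma=\sum_{k=0}^{E-1}\pi_k,\qquad x_k=\frac{1-q}\Sigma\sum_{j\ge k}\pi_j .
\]
Then $x_0=1$, $x_{k+E}=qx_k$, and the intervals $[x_{k+1},x_k]$ cover $(0,\infty)$. Let $S$ be the odd continuous map that is affine on each of these intervals and satisfies $S(x_k)=x_{k+1}$. Its slope on $[x_{k+1},x_k]$ is $s_k$. Hence $\phi'=(\id-S)/\gamma$ defines an even, $\lambda$-strongly convex and $2\lambda$-smooth function, with $\phi'(1)=(1-q)/(\gamma\Sigma)$. The map $S^E$ is affine on each interval and agrees with $x\mapsto qx$ at the endpoints. Therefore $S^E(x)=qx$ everywhere.

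For $\phi_1$, we give the value $1-2\gamma\lambda$ to the first $\lfloor E/2\rfloor$ of $s_0,\dots,s_{E-1}$. For $\phi_2$, we give it to the last $\lfloor E/2\rfloor$. All other entries equal $1-\gamma\lambda$, so $q$ is the same in both cases. For $0\le k<E$, we have
\[
\pi_k^{(2)}=\pi_k^{(1)}\Big(\frac{1-\gamma\lambda}{1-2\gamma\lambda}\Big)^{\min\{k,E-k\}}\ge\pi_k^{(1)}+\frac{\gamma\lambda}2\min\{k,E-k\},
\]
because $\pi_k^{(1)}\ge1-2\gamma E\lambda\ge1/2$. The minima sum to $\lfloor E^2/4\rfloor\ge2E^2/9$, so $\Sigma_2-\Sigma_1\ge\gamma\lambda E^2/9$. Since $\Sigma_1\le E$ and $\phi_2'(1)\ge\lambda$, we conclude that
\[
\phi_1'(1)-\phi_2'(1)=\phi_2'(1)\,\frac{\Sigma_2-\Sigma_1}{\Sigma_1}\ge\frac{\gamma E\lambda^2}9 .\qedhere
\]
\end{proof}

Given $r>0$ and two strongly convex functions $\psi,\chi$ that are minimized at zero, we denote by $[\psi,\chi]$ the instance with
\[
p_1=p_2=\tfrac12,\qquad f_1(w)=r^2\psi(w/r+1),\qquad f_2(w)=r^2\chi(w/r-1).
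\]
In the coordinates $w/r\pm1$, the clients run gradient descent on $\psi$ and $\chi$ with step size $\gamma$. The minimizer of $f$ lies in $[-r,r]$, and $f'(0)=\frac r2(\psi'(1)+\chi'(-1))$.

\subsection{Main results for deterministic clients}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Apply Lemma~\ref{lem:twins} with $\lambda=L/2$, and set $r=\zeta/L\le B$. Let $\psi_+'$ equal $\phi_1'$ on $[0,\infty)$ and $\phi_2'$ on $(-\infty,0]$, and put $\psi_-(x)=\psi_+(-x)$. Each half-line is invariant under the gradient steps, so both functions have local map $x\mapsto qx$. The instances $[\psi_+,\psi_+]$ and $[\psi_-,\psi_-]$ therefore give identical replies to all queries. They satisfy Assumption~\ref{ass:base}. They also satisfy Assumption~\ref{ass:zeta}, since $|f_i'-f'|=\frac12|f_1'-f_2'|\le Lr=\zeta$.

The derivatives $f'(0)$ of the two instances have opposite signs and magnitude at least $\gamma EL\zeta/72$. The output has the same law in both. Hence, in one of them, $f'(0)\widehat w\ge0$ with probability at least $1/2$. On that event, convexity and smoothness give
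\[
f(\widehat w)-f_\star\ge f(0)-f_\star\ge\frac{f'(0)^2}{2L}\ge\frac{L\gamma^2E^2\zeta^2}{10368}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Apply Lemma~\ref{lem:twins} with $\lambda=\mu$, and let $S_1,S_2$ be the one-step maps of $\phi_1,\phi_2$. They are increasing and have the same $E$-th iterate, so $S_1-S_2$ cannot have a constant strict sign on $(0,\infty)$. Both maps commute with multiplication by $q$. Hence there is $c_0\in[1,1/q)$ such that $\phi_1'=\phi_2'$ at every point $c_j=c_0q^{-j}$. Set
\[
r=\frac{102}{\gamma E\mu}\sqrt{\frac\epsilon\mu}\qquad\text{and}\qquad X=\frac G{\mu r}-1 .
\]
For small $\epsilon$, we have $r\le B$ and $X>1$. Since $\ln(1/q)\le4\gamma E\mu$, the number $N$ of indices $j\ge0$ with $c_{j+1}\le X$ satisfies
\[
N\ge\frac{\ln X}{4\gamma E\mu}-2=\frac{1-o(1)}{8\gamma E\mu}\ln\frac{G^2}{\mu\epsilon}\qquad\text{as }\epsilon\to0 .
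\]

Let $\psi'$ equal $\phi_2'$ on $[-X,X]$ and continue with slope $\mu$ outside. For $0\le j<N$, let $\psi_j'$ equal $\phi_1'$ on $[0,c_j]$ and $\psi'$ elsewhere. These derivatives are continuous, have slopes in $[\mu,2\mu]$, and differ from $\mu x$ by at most $\mu X$. Since $r\mu(X+1)=G$, the instances $[\psi,\psi]$ and $[\psi_j,\psi]$ satisfy Assumptions~\ref{ass:base} and~\ref{ass:lip}.

The local maps of $\psi_j$ and $\psi$ agree outside $I_j=(c_j,c_{j+1})$. On $(-\infty,0]$, the derivatives agree. On $[0,c_j]$, both local maps equal $x\mapsto qx$. From a point $x\ge c_{j+1}$, monotonicity keeps the first $E$ iterates for $\psi$ in $[c_j,\infty)$, where the derivatives agree again.

The instance $[\psi,\psi]$ is minimized at zero. The instance $[\psi_j,\psi]$ has $f'(0)\ge r\gamma E\mu^2/18$, so its minimizer has magnitude at least $r\gamma E\mu/36>2\sqrt{2\epsilon/\mu}$. By strong convexity, no point is an $\epsilon$-minimizer of both.

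Run the server on $[\psi,\psi]$. The intervals $I_j$ are disjoint. Hence, for some $j$, the probability that the first client ever receives a point $w$ with $w/r+1\in I_j$ is at most $R/N$. Outside this event, the run on $[\psi_j,\psi]$ with the same randomness is identical. The server thus fails on $[\psi_j,\psi]$ with probability at least $2/3-R/N$, which forces $R\ge N/3$.
\end{proof}

\subsection{Main result for stochastic clients}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Put $\delta=\gamma\sigma/3$, $\kappa=\min\{Q\delta^2/6,\mu\delta/2\}$ and $a=1-2\gamma\mu$. The bump $b(t)=\max\{1-t^2,0\}^3$ satisfies $|b'|\le2$ and $|b''|\le6$. For $\theta\in\{0,1/5\}$, define
\[
f_\theta'(w)=2\mu w+\kappa\,b(w/\delta-2)+\theta\kappa\,b(w/\delta),\qquad S_\theta=\id-\gamma f_\theta'.
\]
The two bumps do not overlap, so $f_\theta''$ takes values in $[\mu,3\mu]$ and is $Q$-Lipschitz. Since $f_\theta'(0)=\theta\kappa$, the two minimizers lie in $[-\delta,0]$ and are at least $\kappa/(15\mu)$ apart. The maps $S_\theta$ are increasing, preserve $[-\delta,\delta]$ and $[-3\delta,3\delta]$, and agree outside $U=(-\delta,\delta)$.

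We specify the stochastic gradient $(w-w^+)/\gamma$ through the next iterate $w^+$.
\begin{itemize}[leftmargin=*]
\item If $w\notin U$ and $|S_\theta(w)|>3\delta$, then $w^+=S_\theta(w)$.
\item If $w\notin U$ and $|S_\theta(w)|\le3\delta$, then $w^+\in\{\pm3\delta\}$ has mean $S_\theta(w)$.
\item If $w\in U$, then $w^+=2\delta$ with probability $p=(1/5-\theta)\,a\,b(w/\delta)$, and $w^+\in\{\pm3\delta\}$ otherwise. The remaining probabilities are chosen so that the overall mean is $S_\theta(w)$. This is possible because $0\le p\le1/5$ and $|S_\theta(w)|\le\delta$.
\end{itemize}
This oracle is unbiased, and its variance is at most $9\delta^2/\gamma^2=\sigma^2$.

No iterate after the starting point lies in $U$, and outside $U$ the transitions do not depend on $\theta$. For a starting point $w\in U$, the second iterate lies in $\{\pm3\delta\}$ and has mean
\[
aS_\theta(w)-\gamma\kappa p=a^2w-\tfrac15\gamma\kappa\,a\,b(w/\delta).
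\]
This mean does not depend on $\theta$, and it determines the law of the second iterate. Since $E\ge2$, every reply has the same law in the two instances, and so does $\widehat w$. By strong convexity, the two errors of any output average to at least $\frac\mu2\big(\frac\kappa{30\mu}\big)^2=\frac{\kappa^2}{1800\mu}$. One of the two instances therefore has at least this expected error.
\end{proof}

\end{document}
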